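\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}

\title{A Short Existence Proof for Continuous\\ Generalized Bayesian Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized Bayesian game, the actions open to a player vary with its private type and with the strategies of its rivals. Tao and Xu showed that, under H\"older, Slater and growth conditions, such a game has a generalized Bayesian Nash equilibrium (GBNE) in H\"older continuous strategies. In this paper, we give a short proof of their theorem, with the same H\"older exponent and a smaller constant. The proof rests on one inequality for the maximizers of two constrained programs, which takes a few lines once the programs are ordered by their optimal values. Applying it first to two types and then to two strategy profiles yields both hypotheses on the best response map in Schauder's fixed point theorem. No set-valued analysis is needed.
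\end{abstract}

\textbf{Keywords.} Continuous GBNE, existence, H\"older continuity, growth condition

\textbf{MSC codes.} 91A27, 91A10, 90C31

\section{Introduction}

In a Bayesian game, as formulated by Harsanyi \cite{Har}, each player observes its own type and holds only a probabilistic belief about the types of the others. A strategy is therefore a function of the type, and with a continuum of types an equilibrium is a fixed point in a function space. Meirowitz \cite{Mei} obtained continuous equilibria from Schauder's theorem by assuming that the best response functions are equicontinuous. Guo, Xu and Zhang \cite{GXZ} deduced this equicontinuity from a growth condition on the expected utilities. More recently, Su and Xu \cite{SX} used Banach's theorem for differentiable, strongly concave utilities under a contraction condition, and Tao and Xu \cite{TX2} applied Schauder's theorem to risk-averse players. In all of these models, each player chooses from a fixed set of actions.

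Budgets and shared resources call for feasible sets that move with the player's type and the rivals' strategies. Tao and Xu \cite{TX} introduced the generalized Bayesian Nash equilibrium (GBNE) for this situation. Their main result \cite[Theorem 3.3]{TX} is the existence of a H\"older continuous GBNE. Their proof, the only one we know of, has four stages. It bounds the Hausdorff distance between feasible sets, then bounds the Hausdorff distance between optimal solution sets through a case analysis. Next it invokes a Berge-type stability theorem for continuity in the rivals' strategies at a fixed type. Finally it makes that continuity uniform in the type by means of a finite net.

We keep the use of Schauder's theorem from \cite{Mei,GXZ,TX} and replace the four stages by one elementary lemma. The ingredients of the lemma are known. Restoring feasibility by moving towards a Slater point is due to Robinson \cite{Rob}, and is also used in \cite[Lemma 3.1]{TX}. Turning a growth condition into a H\"older estimate for optimal solutions is classical; see Klatte \cite{Kla}, Bonnans and Shapiro \cite[Section 4.4]{BS}, Klatte and Kummer \cite{KK} and, for Bayesian games with fixed feasible sets, \cite{GXZ}. Our contribution is to shorten the argument, in two ways.

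\begin{enumerate}
\item[(a)] \textbf{One comparison point.}
The growth condition holds for both of the programs being compared, so we are free to work in the one with the smaller optimal value. A single feasible point of that program and a single chain of inequalities then bound the distance between the maximizers. No separate stability estimate for feasible sets or optimal values is required, and there are no cases.

\item[(b)] \textbf{One estimate for types and strategies.}
The bound involves only the uniform distance between the data of the two programs. It therefore handles a change in the rivals' strategies just as it handles a change of type. This removes both the Berge-type theorem and the net.
\end{enumerate}

Section \ref{sec:model} recalls the model. Section \ref{sec:existence} proves the lemma and then the existence theorem.

\section{The model}\label{sec:model}

We use the notation of \cite{TX}. Player $i\in N:=\{1,\dots,n\}$ has a type $\theta_i\in\Theta_i\subset\R^{d_i}$ and takes an action $a_i\in\mathbb{A}_i\subset\R^{n_i}$. The subscript $-i$ refers to all the other players, and $\theta=(\theta_i,\theta_{-i})$. Player $i$'s belief about $\theta_{-i}$ is the conditional distribution $\eta_i(\cdot|\theta_i)$. Its strategies are the measurable functions $f_i:\Theta_i\to\mathbb{A}_i$, which form the set $\mathcal{F}_i$. The products $\mathcal{F}:=\prod_{j}\mathcal{F}_j$ and $\mathcal{F}_{-i}:=\prod_{j\ne i}\mathcal{F}_j$ carry the supremum norm $\|\cdot\|_\infty$, while $\|\cdot\|$ is the Euclidean norm. For vector-valued functions, convexity and inequalities are understood componentwise.

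A continuous utility $u_i$ and a continuous $\R^{m_i}$-valued constraint function $g_i$ give rise to
\begin{align*}
\rho_i(a_i,f_{-i},\theta_i)&:=\int_{\Theta_{-i}}u_i(a_i,f_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}|\theta_i),\\
h_i(a_i,f_{-i},\theta_i)&:=\int_{\Theta_{-i}}g_i(a_i,f_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}|\theta_i).
\end{align*}
When its type is $\theta_i$ and its rivals play $f_{-i}$, player $i$ solves
\begin{equation}\label{eq:player}
\max_{a_i\in\mathbb{A}_i}\ \rho_i(a_i,f_{-i},\theta_i)\quad\text{s.t.}\quad h_i(a_i,f_{-i},\theta_i)\le0 .
\end{equation}
We write $\mathcal{A}_i(f_{-i},\theta_i)$, $\mathcal{A}_i^*(f_{-i},\theta_i)$ and $\rho_i^*(f_{-i},\theta_i)$ for the feasible set, the set of maximizers and the optimal value of \eqref{eq:player}.

\begin{definition}[GBNE \cite{TX}]
A profile $f^*\in\mathcal{F}$ is a GBNE if $f_i^*(\theta_i)\in\mathcal{A}_i^*(f_{-i}^*,\theta_i)$ for every $i\in N$ and every $\theta_i\in\Theta_i$.
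\end{definition}

\section{Existence of GBNE}\label{sec:existence}

We need to know how far the maximizer of \eqref{eq:player} can move when the data change. We settle this for a generic pair of programs before returning to the game.

\subsection{Distance between the optimal solutions of two programs}

Let $X$ be a convex subset of a Euclidean space, of diameter at most $A$, and fix positive constants $\alpha,\beta,\nu,L,p$. For $\phi,\phi':X\to\R$ and $\psi,\psi':X\to\R^m$, consider
\[
\text{(P)}\quad\max_{y\in X}\ \phi(y)\ \ \text{s.t.}\ \ \psi(y)\le0,
\qquad\qquad
\text{(P$'$)}\quad\max_{y\in X}\ \phi'(y)\ \ \text{s.t.}\ \ \psi'(y)\le0 .
\]

\begin{lemma}[Comparison of optimal solutions]\label{lem}
Let $x$ solve {\rm(P)} and let $x'$ solve {\rm(P$'$)}. Assume:
\begin{itemize}
\item[(a)] $\psi$ is convex, and $\psi(\bar x)\le-\alpha$ for some $\bar x\in X$;
\item[(b)] $|\phi(y)-\phi(\tilde y)|\le L\|y-\tilde y\|^p$ for all $y,\tilde y\in X$;
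\item[(c)] $\phi(x)-\phi(y)\ge\beta\|y-x\|^\nu$ for all $y$ feasible for {\rm(P)}.
\end{itemize}
Assume the same of $(\phi',\psi',x')$, with a possibly different point in (a). If $|\phi-\phi'|\le\epsilon$ and $\|\psi-\psi'\|\le\delta$ on $X$, then
\begin{equation}\label{eq:omega}
\|x-x'\|\le\omega(\epsilon,\delta):=\frac{A\delta}{\alpha}+\left(\frac{\epsilon+L(A\delta/\alpha)^p}{\beta}\right)^{1/\nu}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
The statement is symmetric in the two programs, so we may assume that $\phi(x)\le\phi'(x')$. Put
\[
z:=\frac{\alpha x'+\delta\bar x}{\alpha+\delta}\in X,\qquad r:=\frac{A\delta}{\alpha}.
\]
Then $\|z-x'\|=\frac{\delta}{\alpha+\delta}\|\bar x-x'\|\le r$. Since $\psi(x')\le\psi'(x')+\delta\le\delta$ and $\psi(\bar x)\le-\alpha$, convexity gives $\psi(z)\le0$. By (c), the ordering of the optimal values, the bound on $|\phi-\phi'|$ and (b), in this order,
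\begin{equation}\label{eq:chain}
\beta\|z-x\|^\nu\ \le\ \phi(x)-\phi(z)\ \le\ \phi'(x')-\phi(z)\ \le\ \epsilon+\phi(x')-\phi(z)\ \le\ \epsilon+Lr^p .
\end{equation}
Now \eqref{eq:omega} follows from $\|x-x'\|\le r+\|z-x\|$.
\hfill$\Box$

\subsection{Existence of a continuous GBNE}

We use two textbook results, both of which are also used in \cite{TX}.

\begin{theorem}[Schauder; see {\cite[Theorem 5.28]{Rud}}]\label{thm:schauder}
Every continuous map of a non-empty compact convex subset of a Banach space into itself has a fixed point.
\end{theorem}

\begin{proposition}[Arzel\`a--Ascoli; see {\cite[Theorem A5]{Rud}}]\label{prop:AA}
A closed, bounded and equicontinuous set of functions from a compact metric space to a Euclidean space is compact in the supremum norm.
\end{proposition}

The conditions on the game are as follows.

\begin{assumption}\label{ass}
There are positive constants $\kappa_\rho,\kappa_h,q_1,q_2,q_h,\alpha,\beta,\nu$ such that, for all $i\in N$, $f_{-i}\in\mathcal{F}_{-i}$ and $\theta_i,\theta_i'\in\Theta_i$:
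\begin{itemize}
\item[(a)] $\Theta_i$ and $\mathbb{A}_i$ are non-empty and compact, and $\mathbb{A}_i$ is convex;
\item[(b)] $\rho_i$ and $h_i$ are continuous on $\mathbb{A}_i\times\mathcal{F}_{-i}\times\Theta_i$;
\item[(c)] $h_i(\cdot,f_{-i},\theta_i)$ is convex, and $\rho_i(\cdot,f_{-i},\theta_i)$ is strictly quasi-concave on $\mathcal{A}_i(f_{-i},\theta_i)$;
\item[(d)] for all $a_i,a_i'\in\mathbb{A}_i$,
\begin{align*}
|\rho_i(a_i,f_{-i},\theta_i)-\rho_i(a_i',f_{-i},\theta_i')|&\le\kappa_\rho\left(\|a_i-a_i'\|^{q_1}+\|\theta_i-\theta_i'\|^{q_2}\right),\\
\|h_i(a_i,f_{-i},\theta_i)-h_i(a_i,f_{-i},\theta_i')\|&\le\kappa_h\|\theta_i-\theta_i'\|^{q_h};
\end{align*}
\item[(e)] $h_i(\bar a_i,f_{-i},\theta_i)\le-\alpha$ for some $\bar a_i\in\mathbb{A}_i$, which may depend on $(f_{-i},\theta_i)$;
\item[(f)] for all $a_i\in\mathcal{A}_i(f_{-i},\theta_i)$,
\[
\rho_i^*(f_{-i},\theta_i)-\rho_i(a_i,f_{-i},\theta_i)\ge\beta\operatorname{dist}\big(a_i,\mathcal{A}_i^*(f_{-i},\theta_i)\big)^\nu .
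\]
\end{itemize}
\end{assumption}

\begin{remark}
Each condition is implied by the one with the same label in \cite[Assumption 3.1]{TX}. There are two differences.
\begin{enumerate}
\item[(i)] We omit the convexity of $\Theta_i$ and the further requirements on the feasible sets listed there under (e).
\item[(ii)] In \cite[Assumption 3.1]{TX}, condition (f) is stated for all $a_i\in\mathbb{A}_i$, which forces the constrained maximizer to be an unconstrained one. We impose it on feasible actions only, the form in which it appears in \cite[Theorem 3.1]{TX}. The theorem below thus covers both readings.
\end{enumerate}
\end{remark}

To state the main result, let $A:=\max_{i\in N}\operatorname{diam}(\mathbb{A}_i)$ and
\[
c:=\frac{A\kappa_h}{\alpha},\qquad
q:=\min\left\{q_h,\frac{q_1q_h}{\nu},\frac{q_2}{\nu}\right\},\qquad
\kappa:=c+\left(\frac{\kappa_\rho(1+c^{q_1})}{\beta}\right)^{1/\nu}.
\]
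The exponent $q$ is the one obtained in \cite{TX}. The constant obtained there has $4\kappa_\rho$ in place of $\kappa_\rho$.

\begin{theorem}[Existence of a H\"older continuous GBNE]\label{thm:main}
Under Assumption \ref{ass}, a GBNE exists. Moreover, every GBNE $f$ satisfies
\begin{equation}\label{eq:holder}
\|f_i(\theta_i)-f_i(\theta_i')\|\le\kappa\|\theta_i-\theta_i'\|^q
\quad\text{for all } i\in N \text{ and }\theta_i,\theta_i'\in\Theta_i\text{ with }\|\theta_i-\theta_i'\|\le1 .
\end{equation}
\end{theorem}

Since the left-hand side never exceeds $A$, the bound extends to all pairs of types with the constant $\max\{\kappa,A\}$.

\medskip
\noindent\textbf{Proof.}
By (a)--(c) and (e), the feasible set of \eqref{eq:player} is non-empty, compact and convex, so the continuous objective has a maximizer. It is unique, because by (c) the midpoint of two distinct maximizers would be strictly better. Denote it by $\Psi_i(f)(\theta_i)$. The GBNEs are exactly the fixed points of $\Psi:=(\Psi_1,\dots,\Psi_n)$. By (c)--(f), Lemma \ref{lem} applies to any two of player $i$'s programs \eqref{eq:player}, with $X=\mathbb{A}_i$, $L=\kappa_\rho$ and $p=q_1$.

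Let $\mathcal{K}=\prod_i\mathcal{K}_i$ be the set of profiles $f\in\mathcal{F}$ that satisfy \eqref{eq:holder}. It contains the constant profiles, and it is a closed convex subset of the Banach space $\prod_iC(\Theta_i,\R^{n_i})$. By Proposition \ref{prop:AA}, it is compact.

\underline{Step 1.} \emph{$\Psi$ maps $\mathcal{F}$ into $\mathcal{K}$.}
Let $f\in\mathcal{F}$ and $t:=\|\theta_i-\theta_i'\|\le1$. Apply Lemma \ref{lem} to the programs at $(f_{-i},\theta_i)$ and $(f_{-i},\theta_i')$. By (d), we may take $\epsilon=\kappa_\rho t^{q_2}$ and $\delta=\kappa_ht^{q_h}$, so
\[
\|\Psi_i(f)(\theta_i)-\Psi_i(f)(\theta_i')\|
\le c\,t^{q_h}+\left(\frac{\kappa_\rho(t^{q_2}+c^{q_1}t^{q_1q_h})}{\beta}\right)^{1/\nu}
\le\kappa t^q .
\]

\underline{Step 2.} \emph{$\Psi$ is continuous on $\mathcal{K}$.}
Let $f^k\to f$ in $\mathcal{K}$. By (b), $\rho_i$ and $h_i$ are uniformly continuous on the compact set $\mathbb{A}_i\times\mathcal{K}_{-i}\times\Theta_i$. Hence there are numbers $\epsilon_k\to0$ such that replacing $f_{-i}$ by $f_{-i}^k$ changes $\rho_i$ and $h_i$ by at most $\epsilon_k$, at every $(a_i,\theta_i)$. Applying Lemma \ref{lem} to the programs at $(f_{-i}^k,\theta_i)$ and $(f_{-i},\theta_i)$, for each $\theta_i$, gives
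\[
\|\Psi_i(f^k)-\Psi_i(f)\|_\infty\le\omega(\epsilon_k,\epsilon_k)\to0 .
\]

By Theorem \ref{thm:schauder}, $\Psi$ has a fixed point in $\mathcal{K}$. By Step 1, all of its fixed points lie in $\mathcal{K}$.
\hfill$\Box$

\medskip
We close by checking the hypotheses in a game whose constraints are active.

\begin{example}[Bayesian Cournot game of {\cite[Example 5.1]{TX}}]
Two firms have independent types, uniform on $[1,2]$. Firm $i$, with rival $j$, chooses $a_i\in[0,30]$, has utility $(100-a_1-a_2-\theta_i)a_i$, and is subject to
\[
\theta_ia_i\le30,\qquad\theta_ia_i+\mathbb{E}[\theta_jf_j(\theta_j)]\le50 .
\]
Conditions (a)--(d) hold with $q_1=q_2=q_h=1$. Since $\mathbb{E}[\theta_jf_j(\theta_j)]\le45$, condition (e) holds with $\bar a_i=0$ and $\alpha=5$. The feasible set is an interval on which $\partial\rho_i/\partial a_i\ge100-60-30-2=8$, so (f) holds with $\beta=8$ and $\nu=1$. By Theorem \ref{thm:main}, a GBNE exists and every GBNE is Lipschitz continuous. For $\theta_i>1$ the unconstrained maximizer $a_i=30$ is infeasible, so here (f) would fail if it were imposed on all of $\mathbb{A}_i$.
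\end{example}

\end{document}
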